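# When a More Convex Age of Information Penalty Calls for a More Reliable Code in Short-Packet Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a receiver that is less tolerant of outdated data always needs a longer and more reliable code. Tang, Yang, Zhou, and Lee observed this numerically for the $\alpha$-$\beta$ age of information (AoI) penalty, with Poisson updates and a Gaussian channel. We prove it for every set of fixed-length codes with independent packet errors. The proof covers every renewal generation process under the bufferless non-preemption strategy and the preemption strategy, and Poisson generation under the one-buffer strategy. In the same settings, if a penalty has a log-convex derivative, every strictly more convex penalty selects a code that is at least as long and as reliable, provided that both minima are finite. If the age may include an independent extra delay, log-convexity is also necessary, among smooth penalties of at most exponential growth. Finally, we show that with one buffer and periodic generation, increasing $\alpha$ can make the shorter and less reliable code optimal.

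## I. Introduction

Real-time monitoring relies on status updates carried by short packets, and the freshness of these updates is measured by the age of information (AoI) [1]. At short blocklengths, decoding errors cannot be neglected [2]. A long code delays every update, whereas a short code loses more of them. The right compromise depends on how the receiver values staleness.

This valuation is usually modeled by a non-linear penalty. General increasing penalties were considered in [3], and linear, exponential, and logarithmic costs were evaluated in [4]. The $\alpha$-$\beta$ penalty of [5] joins concave, linear, and convex shapes in one family. The distribution of the AoI, which determines all such averages, was studied in [6]–[8]. In particular, [8] compared buffer policies both in the mean and in distribution.

For short packets, [9] analyzed peak-age violations, and [10] optimized the blocklength for the linear AoI. More recently, [11] showed that varying the blocklength from packet to packet can improve on the best constant blocklength. The closest work is that of Tang *et al.* [12]. They evaluated the $\alpha$-$\beta$ penalty of a fixed code under non-preemption with no buffer (NPNB), non-preemption with one buffer (NPOB), and preemption. For one parameter setting, they found numerically that the optimal coding rate falls as $\alpha$ grows, and they interpreted $\alpha$ as a reliability requirement. To our knowledge, this monotonicity has not been proved. Nor has it been asked whether it comes from the Gaussian error formula, the Poisson updates, or the exponential penalty.

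Related questions have been studied in decision theory. We compare penalties as Pratt [13] compared utilities, and our conclusion is a single-crossing property in the sense of [14]. The classical argument for such a property [15] uses two distribution functions that cross once, which can fail for the AoI. We use instead an idea of Kihlstrom, Romer, and Williams [16] and Nachman [17]: log-convexity preserves comparisons of risk aversion when an independent risk is added (see also [18]). Lemma 1(iii) is their argument, and the two-point construction in Theorem 4 also comes from this literature. The new step is a decomposition of the difference between two AoI distributions to which this idea applies.

In this paper, we prove that the monotonicity needs no relation between the blocklength and the error rate. It holds for the NPNB and preemption strategies with renewal generation, and for the NPOB strategy with Poisson generation. The only feature of the $\alpha$-$\beta$ penalty that it uses is the log-convexity of the derivative. For example, in these settings, the optimal blocklength for a finite average AoI is a lower bound for every strictly convex penalty with a finite optimum. We then prove that log-convexity is necessary, for smooth penalties of at most exponential growth, once an independent extra delay is allowed. We also give explicit failures for periodic generation with a buffer, for cubic and quartic penalties, and for non-renewal generation.

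## II. System Model and Average AoI Penalty

### A. System Description

A transmitter generates $L$-bit updates according to a renewal process. The gap $X$ between updates satisfies $X>0$ and $\mathbb E[X]<\infty$. In [12], the process is Poisson with rate $\lambda$.

A *code* is a pair $(M,\epsilon)$, where the real number $M>0$ is the blocklength measured in time, and $\epsilon\in(0,1)$ is the block error rate. Its coding rate is $L/M$. One code is used for all packets. Errors are independent of each other and of the generation process, erroneous packets are discarded, and there is no feedback.

An update is sent at once if the transmitter is idle or completes a transmission at that instant. Otherwise, one of the strategies of [12] applies:

1. **NPNB strategy:** The new update is dropped.
2. **NPOB strategy:** The new update replaces the content of a one-packet buffer. The buffered update is sent when the current transmission ends.
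3. **Preemption strategy:** The new update replaces the one in transmission. Here we assume $\Pr[X\ge M]>0$, since otherwise nothing is delivered.

### B. Formulation of AoI Penalty

The AoI is the time since the generation of the latest delivered update. Let $\Delta$ have its long-run time-average distribution. A *penalty* is a continuously differentiable function $C$ on $(0,\infty)$ with $C'>0$. Its average is

$$\overline C=\mathbb E[C(Z+\Delta)],\tag{1}$$

which may be $+\infty$. Here $Z\ge0$ is an extra delay, such as a processing time before the information is used. It is independent of $\Delta$, and its law does not depend on the code. The model of [12] has $Z=0$.

A penalty $D$ is *more convex* than $C$ if $D'/C'$ is non-decreasing, and *less convex* if $D'/C'$ is non-increasing. We add "strictly" when the ratio is strictly monotone.

We call $C$ *regular* if $\ln C'$ is convex. The $\alpha$-$\beta$ penalty $\beta(e^{\alpha x}-1)$, with $\alpha\beta>0$, is regular, and it becomes strictly more convex as $\alpha$ grows. The value $\alpha=0$ stands for $C(x)=x$. Other regular penalties are $\ln(1+x)$, the powers $x^p$ with $0<p\le1$, and finite sums of regular penalties.

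Let $T$ be the age of an update on delivery, and let $Y$ be the time until the next delivery. In the settings of Theorems 1–3, $T$ and $Y$ are independent. The renewal argument of [12] then gives

$$\Phi(\alpha):=\mathbb E[e^{\alpha\Delta}]=\mathbb E[e^{\alpha T}]\,\frac{\mathbb E[e^{\alpha Y}]-1}{\alpha\,\mathbb E[Y]}.\tag{2}$$

The last factor is the transform of the *equilibrium law* of $Y$, which has density $\Pr[Y>x]/\mathbb E[Y]$. The essential infimum of $\Delta$ is $M$. Moreover, completed transmissions are at least $M$ apart, so $\Phi(\alpha)=\infty$ when $\epsilon e^{\alpha M}\ge1$.

We compare a short code $(M_1,\epsilon_1)$ with a long code $(M_2,\epsilon_2)$, where $M_1<M_2$. Subscripts refer to the code, and $S_i(x)=\Pr[\Delta_i>x]$.

**Definition 1.** A strategy is *monotone* for a generation process if the following holds for every such pair of codes, every $Z$, and every regular $C$ with $\overline C_1,\overline C_2<\infty$:

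- (a) If $\overline C_2\le\overline C_1$, then $\overline D_2\le\overline D_1$ for every $D$ more convex than $C$.
- (b) If $\overline C_1\le\overline C_2$, then $\overline D_1\le\overline D_2$ for every $D$ less convex than $C$.
- (c) These conclusions are strict if $D'/C'$ is strictly monotone and $\overline D_1<\infty$.

## III. Analysis of Average AoI Penalty

In this section, we prove monotonicity for the three strategies and then apply it to the optimal coding rate.

We identify a finite measure on $[0,\infty)$ with its transform $\int e^{\alpha x}\mu(dx)$, $\alpha<0$, and a function with the measure of which it is the density. Thus, products of measures denote convolutions, and $e^{\alpha M}$ is the unit mass at $M$. For probability laws $P$ and $Q$, $(P-Q)/\alpha$ is the difference of their survival functions. In particular, $S_1-S_2=(\Phi_1-\Phi_2)/\alpha$. We write $\langle w,\mu\rangle=\int w\,d\mu$.

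Fix $\theta\in\mathbb R$. Let $\mathcal M_\theta$ be the set of finite non-negative measures on $[0,\infty)$ that integrate $e^{\theta x}$. It is closed under convolution. Let $\mathcal W_\theta$ be the set of positive, continuous, log-convex functions $w$ on $[0,\infty)$ for which $w(x)e^{-\theta x}$ is non-increasing. For $\mu,\nu\in\mathcal M_\theta$, we write $\mu\preceq\nu$ if

$$\langle wh,\mu\rangle\langle w,\nu\rangle\le\langle w,\mu\rangle\langle wh,\nu\rangle\tag{3}$$

for all $w\in\mathcal W_\theta$ and all bounded non-decreasing $h$. For non-zero measures, this says that $\mu$ is stochastically smaller than $\nu$ after both are weighted by $w$ and normalized.

**Lemma 1.** *The following rules hold in $\mathcal M_\theta$.*

- *(i) We have $\mu\preceq\nu$ if $\mu$ is carried by $[0,t]$ and $\nu$ by $[t,\infty)$. The same holds if $\mu$ has a density with respect to $\nu$ that is non-increasing on an interval carrying $\nu$.*
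- *(ii) The relation is preserved by scaling either side. If $\mu\preceq\nu$ and $\mu'\preceq\nu$, then $\mu+\mu'\preceq\nu$. If $\mu\preceq\nu\preceq\xi$ and $\nu\ne0$, then $\mu\preceq\xi$.*
- *(iii) If $\mu\preceq\nu$, then $\mu\xi\preceq\nu\xi$. Moreover, $\mu\preceq\mu\xi$ always holds.*

*Proof:* In the first case of (i), the value $h(t)$ separates the two weighted averages of $h$. The second case is Chebyshev's covariance inequality. Part (ii) follows directly from (3).

For (iii), assume $\xi\neq0$ and define

$$\tilde w(x)=\int w(x+z)\,\xi(dz),\qquad \tilde h(x)=\frac{1}{\tilde w(x)}\int w(x+z)h(x+z)\,\xi(dz).$$

By Hölder's inequality and dominated convergence, $\tilde w\in\mathcal W_\theta$. For $x<x'$, the ratio $w(x'+z)/w(x+z)$ is non-decreasing in $z$. Hence, Chebyshev's inequality gives

$$\tilde h(x')\ge\frac1{\tilde w(x')}\int w(x'+z)h(x+z)\,\xi(dz)\ge\tilde h(x).$$

Applying (3) to $\tilde w$ and $\tilde h$ yields $\mu\xi\preceq\nu\xi$. The last claim follows because the unit mass at $0$ precedes $\xi$. ∎

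**Lemma 2.** *In the settings of Theorems 1–3, suppose that for every pair of codes and every $\theta$ with $\Phi_1(\theta),\Phi_2(\theta)<\infty$, there are $G,K\in\mathcal M_\theta$ such that*

$$S_1-S_2=G-K,\qquad K\preceq G.\tag{4}$$

*Then the strategy is monotone.*

Informally, (4) says that the long code loses at small ages and gains at large ages.

*Proof:* Let $S_i^Z$ be the survival function of $Z+\Delta_i$. Set $w=C'$ on $[M_1,\infty)$, and extend $\ln w$ to $[0,M_1)$ by a supporting line at $M_1$. Define

$$J(t)=\int_t^\infty w\,(S_1^Z-S_2^Z)\,dx,\qquad J_0=J(M_1)=\overline C_1-\overline C_2.$$

We first show that

$$J(t)\ge\min\{J_0,0\}\quad\text{for all }t\ge M_1.\tag{5}$$

Let $\theta^*$ be the limiting slope of $\ln w$. For each $\theta<\theta^*$, $w(x)$ exceeds a positive multiple of $e^{\theta x}$. Since $\overline C_i<\infty$, it follows that $\mathbb E[e^{\theta(Z+\Delta_i)}]<\infty$. In particular, $\theta^*$ is finite.

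Take $\eta>0$, $\theta=\theta^*-\eta$, and $w_\eta(x)=w(x)e^{-\eta x}$, so that $w_\eta\in\mathcal W_\theta$. By Lemma 1(iii), we may convolve (4) with the law of $Z$. We keep the names $G$ and $K$ for the resulting measures. If $G\neq0$, let $\pi\in[0,1]$ be the fraction of $\langle w_\eta,G\rangle$ that comes from $(t,\infty)$. If $G=0$, let $\pi=1$. In both cases, (3) with $h=\mathbf 1_{(t,\infty)}$, or the non-negativity of $K$, gives

$$\langle w_\eta\mathbf 1_{(t,\infty)},G-K\rangle\ge\pi\langle w_\eta,G-K\rangle\ge\min\{\langle w_\eta,G-K\rangle,0\}.$$

Letting $\eta\downarrow0$ proves (5) by dominated convergence.

Now let $h=D'/C'$. In case (a), Tonelli's theorem gives

$$\overline D_i=D(M_1)+h(M_1)\int_{M_1}^\infty wS_i^Z\,dx+\int_{M_1}^\infty\left(\int_t^\infty wS_i^Z\,dx\right)dh(t).$$

Here $J_0\ge0$, so $J(t)\ge0$ by (5), and $\overline D_2\le\overline D_1$. In case (b), both averages of $D$ are finite and $J_0\le0$. Hence,

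$$\overline D_1-\overline D_2=h(\infty)J_0+\int_{M_1}^\infty\big(J_0-J(t)\big)\,|dh|(t)\le0.$$

Finally, $S_1^Z\ne S_2^Z$ because the essential infima differ. Thus, $J$ is continuous and non-constant, which gives (c). ∎

All measures used below are built by sums and convolutions from compactly supported finite measures and from measures bounded by a multiple of a factor of $\Phi_1$ or $\Phi_2$. They therefore lie in $\mathcal M_\theta$ whenever $\Phi_1(\theta),\Phi_2(\theta)<\infty$.

We begin with the NPNB strategy.

**Theorem 1.** *The NPNB strategy is monotone for every renewal generation process.*

*Proof:* The transmission starts form a renewal process. Let $B_i\ge M_i$ be its gap, with law $b_i$ and equilibrium law $g_i=(b_i-1)/(\alpha\mathbb E[B_i])$. The variable $Y$ is a geometric sum of such gaps, with transform $(1-\epsilon_i)b_i/(1-\epsilon_ib_i)$. Writing $H_i$ for the law of $T$, we obtain from (2)

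$$\Phi_i=H_ig_i\Gamma_i,\qquad \Gamma_i=\frac{1-\epsilon_i}{1-\epsilon_ib_i}=\frac1{1-c_i\alpha g_i},\qquad c_i=\frac{\epsilon_i\mathbb E[B_i]}{1-\epsilon_i}.\tag{6}$$

Here $\Gamma_i$ is a probability law, namely that of a geometric sum with possibly no terms. Bringing $\Phi_1$ and $\Phi_2$ to a common denominator gives

$$S_1-S_2=\Gamma_1\Gamma_2\big(c_1H_2g_1g_2-c_2H_1g_1g_2-V\big),\qquad V=\frac{H_2g_2-H_1g_1}{\alpha}.\tag{7}$$

Take $G=c_1\Gamma_1\Gamma_2H_2g_1g_2$, and let $K$ collect the two subtracted terms. By Lemma 1, (4) follows once we show that

$$H_1\preceq H_2,\qquad V\ge0,\qquad V\preceq H_2g_1g_2.\tag{8}$$

For the NPNB strategy, $H_i=e^{\alpha M_i}$, so the first relation holds.

We next factor $g_i$. Let $f$ be the law of $X$, and let $a=(f-1)/(\alpha\mathbb E[X])$ be its equilibrium law. Let $0=\sigma_0<\sigma_1<\cdots$ be the partial sums of the gaps, and let $U=\sum_{k\ge0}\Pr[\sigma_k\in\cdot\,]$. Since $B_i$ is the first partial sum that reaches $M_i$,

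$$b_i-1=\mathbb E\sum_{k\ge0}\mathbf 1_{\{\sigma_k<M_i\}}\big(e^{\alpha\sigma_{k+1}}-e^{\alpha\sigma_k}\big)=(f-1)\int_{[0,M_i)}e^{\alpha x}\,U(dx).$$

Hence, $g_i=a\ell_i$, where $\ell_i$ is the normalized restriction of $U$ to $[0,M_i)$. Its distribution function is

$$\Lambda_i(x)=\min\left\{\frac{U([0,x])}{U([0,M_i))},\,1\right\}.$$

It follows that

$$V=g_1\mathbf 1_{[M_1,M_2)}+e^{\alpha M_2}\,a\,\frac{\ell_2-\ell_1}{\alpha}.\tag{9}$$

The first term of (9) is non-negative and precedes $H_2g_1$, which precedes $H_2g_1g_2$.

In the second term, $(\ell_2-\ell_1)/\alpha$ is the function $\Lambda_1-\Lambda_2\ge0$. The ratio $\Lambda_2/\Lambda_1$ is non-decreasing and equals $1$ on $[M_2,\infty)$. On $[0,M_2)$, the convolution $\ell_1\mathbf 1_{[0,M_2)}$ has density $\Lambda_1$, and $g_2$ has constant density. Therefore, Lemma 1 gives

$$\frac{\ell_2-\ell_1}{\alpha}\preceq\ell_1\mathbf 1_{[0,M_2)}\preceq\ell_1g_2.$$

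Convolving with $e^{\alpha M_2}a$ shows that the second term also precedes $H_2g_1g_2$. This proves (8), and Lemma 2 applies. ∎

The proof also describes a tie. If two codes have the same finite average of a regular penalty $C$, then (5) says that $C(Z+\Delta_1)$ is a mean-preserving spread of $C(Z+\Delta_2)$. In particular, of two codes with the same finite average AoI, the longer one has the smaller AoI in the convex order.

We next turn to the NPOB strategy. Here $g_1$ and $g_2$ are not stochastically ordered, so the splitting in (9) is no longer available.

**Theorem 2.** *The NPOB strategy is monotone for Poisson generation of any rate.*

*Proof:* We rescale time so that $\lambda=1$. The buffer is empty just after a transmission starts, so the starts form a renewal process with gap $B_i=\max\{M_i,X\}$. Looking backward from the end of a transmission shows that the next packet has a waiting time distributed as $X\mathbf 1_{\{X<M_i\}}$. This waiting time is independent of the later gaps, and we denote its law by $\omega_i$. Thus, (6) and (7) hold with $H_i=e^{\alpha M_i}\omega_i$, and it remains to verify (8).

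Let $\delta=M_2-M_1$. The density $d\omega_1/d\omega_2$ equals $e^\delta$ at $0$, equals $1$ on $(0,M_1)$, and vanishes afterward. Hence, $\omega_1\preceq\omega_2$ and $H_1\preceq H_2$. We now write

$$V=e^{\alpha M_1}g_1\,\frac{\omega_2-\omega_1}{\alpha}+e^{\alpha M_1}\omega_2\,k,\qquad k=\frac{e^{\alpha\delta}g_2-g_1}{\alpha}.\tag{10}$$

The function $(\omega_2-\omega_1)/\alpha$ equals $\big(e^{-\max\{x,M_1\}}-e^{-M_2}\big)^+$. It is non-increasing and vanishes beyond $M_2$, so it precedes $g_2$. The first term of (10) is therefore non-negative and precedes $H_2g_1g_2$. For the second term, it suffices to prove

$$k\ge0,\qquad k\preceq e^{\alpha\delta}g_1g_2.\tag{11}$$

Let $m_i=\mathbb E[B_i]=M_i+e^{-M_i}$. The distribution function of $g_i$ vanishes for $x<0$ and is given by

$$F_i(x)=\begin{cases}x/m_i,&0\le x\le M_i,\\ 1-e^{-x}/m_i,&x\ge M_i.\end{cases}$$

It is concave on $[0,\infty)$, and $k(x)=F_1(x)-F_2(x-\delta)$.

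The function $M+e^{-M}$ is at least $1$, and its derivative lies in $[0,1]$. Thus, $m_1\le m_2\le e^\delta m_1$, and there is a $u\in[0,1]$ with

$$1-u+ue^\delta=e^\delta m_1/m_2.$$

Define $F_u(x)=(1-u)F_1(x)+uF_1(x-\delta)$ and split $k=k_1+k_2$, where

$$k_1(x)=u\big(F_1(x)-F_1(x-\delta)\big),\qquad k_2(x)=F_u(x)-F_2(x-\delta).$$

The first part is the convolution $u\,g_1\mathbf 1_{[0,\delta)}$. It is non-negative, and $k_1\preceq e^{\alpha\delta}g_1\preceq e^{\alpha\delta}g_1g_2$.

By the choice of $u$, the exponential tails in $k_2$ cancel, so $k_2(x)=0$ for $x\ge\delta+M_2$. On $[0,\delta]$, we have $k_2=F_u\ge0$. On $(\delta,\delta+M_2]$,

$$\frac{k_2(x)}{F_1(x-\delta)}=\left[(1-u)\frac{F_1(x)}{F_1(x-\delta)}+u\right]\left[1-\frac{x-\delta}{m_2F_u(x)}\right].\tag{12}$$

The first factor is positive and non-increasing, because $F_1$ is log-concave. The second factor is non-increasing, because $F_u$ is non-negative and concave on $[\delta,\infty)$. It vanishes at $\delta+M_2$, so it is also non-negative. Hence, $k_2\ge0$ and the ratio (12) is non-increasing.

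The convolution $e^{\alpha\delta}g_1\mathbf 1_{[0,M_2)}$ is carried by $(\delta,\infty)$, and it has density $F_1(x-\delta)$ on $(\delta,\delta+M_2]$. We apply the two cases of Lemma 1(i) to the parts of $k_2$ below and above $\delta$. This gives

$$k_2\preceq e^{\alpha\delta}g_1\mathbf 1_{[0,M_2)}\preceq e^{\alpha\delta}g_1g_2,$$

which proves (11) and hence (8). ∎

The zero-waiting policy, which sends fresh updates back to back, is monotone as well. The proof of Theorem 1 applies with $a=1$ and with $U$ equal to the Lebesgue measure.

We finally treat the preemption strategy.

**Theorem 3.** *The preemption strategy is monotone for every renewal generation process.*

*Proof:* An update is delivered exactly when the following gap is at least $M_i$ and no block error occurs. Call that gap *successful*. Its probability is $s_i=(1-\epsilon_i)q_i$, where $q_i=\Pr[X\ge M_i]$.

Let $f$ and $a$ be as in the proof of Theorem 1, and let $n_i=\mathbb E[e^{\alpha X};\text{ unsuccessful}]$. The interval $Y$ consists of one successful gap and the unsuccessful gaps that follow it. Its transform is $(f-n_i)/(1-n_i)$, and its mean is $\mathbb E[X]/s_i$. Since $T=M_i$, (2) gives

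$$\Phi_i=e^{\alpha M_i}a\,\Gamma_i,\qquad\Gamma_i=\frac{s_i}{1-n_i}=\frac1{1-\alpha y_i},\tag{13}$$

where $\Gamma_i$ is again a probability law and $y_i(x)=\Pr[X>x,\text{ unsuccessful}]/s_i$. Consequently,

$$S_1-S_2=a\,\Gamma_1\Big(e^{\alpha M_2}\,\Gamma_2\,(y_1-y_2)-\mathbf 1_{[M_1,M_2)}\Big).\tag{14}$$

Write $\overline F(x)=\Pr[X>x]$. Then $s_iy_i(x)=\overline F(x)-(1-\epsilon_i)\min\{\overline F(x),q_i\}$. Wherever $\overline F(x)>0$, we obtain

$$\frac{y_1(x)-y_2(x)}{\overline F(x)}=\frac1{s_1}-\frac1{s_2}+\min\left\{\frac1{q_2},\frac1{\overline F(x)}\right\}-\min\left\{\frac1{q_1},\frac1{\overline F(x)}\right\}.$$

This is non-decreasing in $x$, because $q_2\le q_1$. Hence, the negative part $y^-$ of $y_1-y_2$ lies to the left of its positive part $y^+$. By Lemma 1(i),

$$y^-\preceq y^+,\qquad\mathbf 1_{[M_1,M_2)}\preceq e^{\alpha M_2}\Gamma_2y^+.$$

Therefore, (4) holds with

$$G=a\Gamma_1e^{\alpha M_2}\Gamma_2y^+,\qquad K=a\Gamma_1\big(e^{\alpha M_2}\Gamma_2y^-+\mathbf 1_{[M_1,M_2)}\big),$$

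and Lemma 2 applies. ∎

Having compared pairs of codes, we now consider the optimal code.

**Corollary 1.** *Consider the setting of Theorem 1, 2, or 3, any set of codes, and a regular penalty $C$. Let $(M,\epsilon)$ minimize $\overline C$ and let $(M',\epsilon')$ minimize $\overline D$, both with finite values.*

- *(i) If $D$ is strictly more convex than $C$, then $M'\ge M$ and $\epsilon'\le\epsilon$.*
- *(ii) If $D$ is strictly less convex than $C$, and $\overline C$ is finite for all codes in the set, then $M'\le M$ and $\epsilon'\ge\epsilon$.*

*In particular, the optimal coding rate and the optimal block error rate for the $\alpha$-$\beta$ penalty are non-increasing in $\alpha$, over all $\alpha$ for which a finite minimum is attained.*

*Proof:* We first note that reducing $M$ or $\epsilon$, without increasing the other, makes $\Delta$ stochastically smaller and changes its law. For the non-preemption strategies, this follows from (6): the laws $H_ig_i$ are ordered because $V\ge0$, and the geometric sums are ordered because $B_1\le B_2$. For the preemption strategy, the errors can be coupled so that every update delivered by the worse code is delivered no later by the better code.

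For (i), suppose that $M'<M$. The code $(M',\epsilon')$ has finite $\overline D$, and hence finite $\overline C$. By Definition 1(a) and (c), $(M,\epsilon)$ has strictly smaller $\overline D$, which is a contradiction. Thus, $M'\ge M$. If $\epsilon'>\epsilon$, the preceding paragraph again contradicts the optimality of $(M',\epsilon')$. Part (ii) follows in the same way from Definition 1(b) and (c). ∎

The $\alpha$-$\beta$ penalties are the regular penalties for which $\ln C'$ is affine, up to an additive constant. The next theorem shows that regularity cannot be weakened in Definition 1.

**Theorem 4.** *Let $C$ be a twice continuously differentiable penalty of at most exponential growth that is not regular. For each of the three strategies, there are a Poisson generation rate, a two-valued delay $Z$, two codes with $M_1<M_2$ and $\epsilon_1>\epsilon_2$, and a penalty $D$ strictly more convex than $C$, such that*

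$$\overline C_2<\overline C_1<\infty\qquad\text{and}\qquad\overline D_1<\overline D_2<\infty.$$

*Proof:* Let $r=C''/C'$. Since $C$ is not regular, there are $0<z_1<z_2$ with $r(z_1)>r(z_2)$. Let $Z$ be uniform on $\{z_1,z_2\}$. Choose a smooth, bounded, positive, strictly increasing $h$ with $h'(z_1)=h'(z_2)=0$, and define $D$ by $D'=hC'$.

Put $\rho(C)=\mathbb E[C''(Z)]/\mathbb E[C'(Z)]$. Both $\rho(C)$ and $\rho(D)$ are weighted averages of $r(z_1)$ and $r(z_2)$, and $\rho(D)$ gives more weight to $z_2$. We can therefore fix $t$ with $\rho(D)<t<\rho(C)$.

Take $\lambda=1$, any $M_1<M_2$, and any $\epsilon_2$. By (6) or (13), $\mathbb E[\Delta_1]$ is continuous, strictly increasing, and unbounded in $\epsilon_1$. It is below $\mathbb E[\Delta_2]$ at $\epsilon_1=\epsilon_2$, so the two means agree at some $\epsilon^*>\epsilon_2$. At this point, Theorems 1–3, applied to the penalties $x$ and $x^2$ without extra delay, give

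$$v:=\tfrac12\big(\mathbb E[\Delta_1^2]-\mathbb E[\Delta_2^2]\big)>0.$$

For small $\kappa>0$, choose $\epsilon_1$ so that $\mathbb E[\Delta_1]-\mathbb E[\Delta_2]=-\kappa tv$. Then $\epsilon_1\to\epsilon^*$ as $\kappa\to0$. With generation rate $1/\kappa$ and blocklengths $\kappa M_i$, the ages become $\kappa\Delta_i$. The variables $\Delta_i$ have a uniformly bounded exponential moment, so Taylor's theorem and the growth assumption give

$$\overline C_1-\overline C_2=\kappa^2v\,\mathbb E[C'(Z)]\big(\rho(C)-t\big)+o(\kappa^2).$$

The same expansion holds for $D$. For small $\kappa$, all four averages are finite, and the difference is positive for $C$ and negative for $D$. ∎

## IV. Numerical Results

In this section, we give one application and three counterexamples, all evaluated from exact expressions with $Z=0$. The $\alpha$-$\beta$ penalty ranks codes in the same way as $A(\alpha)=\alpha^{-1}\ln\Phi(\alpha)$.

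*1) Locating the optimum of a general penalty.* For preemption with Poisson generation and $\beta=1/\alpha$, (13) gives

$$\overline C=\frac{1}{\lambda(1-\epsilon)e^{(\alpha-\lambda)M}-\alpha}\tag{15}$$

when $\alpha<\lambda$ and the denominator is positive. This differs from the preemption formula of [12], whose expression for $\mathbb E[e^{\alpha Y}]$ has $\lambda\epsilon$ in place of $\lambda\epsilon e^{\alpha M}$.

Take $\lambda=0.01$ and the codes $(100,0.5)$, $(110,0.15)$, and $(120,0.03)$. By (15), the optimum moves from the first code to the second at $\alpha\approx-0.043$, and to the third at $\alpha\approx-0.0032$. Corollary 1 then shows that every strictly convex penalty with a finite optimum selects the third code. It also shows that every penalty with $-0.04<C''/C'<-0.004$ selects the second.

*2) One buffer with periodic generation.* Let updates be generated every $4$ time units, and use the NPOB strategy, starting from an empty system, with $M_1=99$ and $M_2=100$. The waiting time of the short code cycles through $0,3,2,1$, whereas that of the long code is always $0$.

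Without errors, $\Delta_i$ is the sum of this waiting time and an independent uniform variable on $[M_i,2M_i]$. Both means equal $150$, and the variances are $9816/12$ and $10000/12$. Hence,

$$A_2(\alpha)-A_1(\alpha)=\tfrac{23}{3}\alpha+O(\alpha^2).$$

For a small fixed $\alpha_0>0$, the long code is strictly better at $-\alpha_0$ and strictly worse at $\alpha_0$. By continuity, this remains true for sufficiently small $\epsilon_1>\epsilon_2>0$. Thus, the optimal coding rate can increase with $\alpha$, and Theorem 2 does not extend to all renewal processes.

*3) Cubic and quartic penalties.* Let $X=n$ with probability $n^{-7/2}$, and $X=1$ otherwise. Take $M_1=0.01$ and $M_2=0.06$, with error odds $o_i=\epsilon_i/(1-\epsilon_i)$ equal to $0.03$ and $0.01$. No update arrives during a transmission, so the three strategies coincide and (6) holds with $B_i=X$.

As $n\to\infty$, we have $\mathbb E[X^j]\to1$ for $j\le3$, whereas $\mathbb E[X^4]\to\infty$. The difference of the third moments of $\Delta_1$ and $\Delta_2$ involves only the first three moments of $X$. It therefore tends to its value for $X\equiv1$, for which

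$$\mathbb E[\Delta^3]=M^3+3M^2\left(\tfrac12+o\right)+M(1+6o+6o^2)+\tfrac14+\tfrac72o+9o^2+6o^3.$$

This gives $\mathbb E[\Delta_1^3]-\mathbb E[\Delta_2^3]\to0.02001$. In contrast,

$$\mathbb E[\Delta_1^4]-\mathbb E[\Delta_2^4]=\mathbb E[X^4]\left(\frac{M_1-M_2}{\mathbb E[X]}+2(o_1-o_2)\right)+O(1)\to-\infty.$$

For large $n$, the penalty $x^3$ selects the long code, and the more convex penalty $x^4$ selects the short code. Hence, regularity cannot simply be omitted even when $Z=0$.

*4) Non-renewal generation.* Let the gaps $x_1,\dots,x_5$ repeat the pattern $1,1,y,3,y$, and let both blocklengths be below a small $y>0$. The three strategies again coincide. Put $\psi(x)=(e^{\alpha x}-1)/\alpha$. A lost packet merges two gaps, and $\psi(x+x')=\psi(x)+\psi(x')+\alpha\psi(x)\psi(x')$. With cyclic indices, it follows that

$$A(\alpha)=M+A_0(\alpha)+\epsilon\,\chi(\alpha)+O(\epsilon^2),\qquad\chi(\alpha)=\frac{\sum_j\psi(x_j)\psi(x_{j+1})}{\sum_j\psi(x_j)},$$

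where $A_0$ does not depend on the code. As $y\to0$, we have $\chi'(0)/\chi(0)\to-1/10$. For small $y$, there are thus $\alpha<\alpha'$ and $t>0$ with $\chi(\alpha)>t>\chi(\alpha')$. Take $\epsilon_1=2\epsilon$, $\epsilon_2=\epsilon$, and $M_2=M_1+t\epsilon$, with $\epsilon$ small. Then the long code is better at $\alpha$, and the short code is better at $\alpha'$. Hence, the renewal assumption in Theorems 1 and 3 cannot be dropped.

## V. Conclusion

This paper examined when a more convex AoI penalty calls for a more reliable code. Starting from any penalty with a log-convex derivative, we proved that it does for every set of fixed-length codes with finite optima. The result holds under renewal generation for the NPNB and preemption strategies, and under Poisson generation for the NPOB strategy. In these settings, it justifies the interpretation of $\alpha$ proposed in [12], which can fail when a buffer is combined with periodic generation. Log-convexity is necessary, among smooth penalties of at most exponential growth, when an independent extra delay is allowed. It remains open to find the exact class of penalties when $Z=0$, and the exact class of renewal processes for which the NPOB strategy is monotone.

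## References

[1] S. Kaul, M. Gruteser, V. Rai, and J. Kenney, "Minimizing age of information in vehicular networks," in *Proc. IEEE SECON*, 2011.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[3] Y. Sun, E. Uysal-Biyikoglu, R. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," in *Proc. IEEE INFOCOM*, 2016.

[4] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The cost of delay in status updates and their value: Non-linear ageing," *IEEE Trans. Commun.*, vol. 68, no. 8, 2020.

[5] H. Hu, K. Xiong, Y. Lu, B. Gao, P. Fan, and K. B. Letaief, "α-β AoI penalty in wireless-powered status update networks," *IEEE Internet Things J.*, vol. 9, no. 1, 2022.

[6] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019.

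[7] J. P. Champati, H. Al-Zubaidy, and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2\* systems: Exact expressions and bounds," in *Proc. IEEE INFOCOM*, 2019.

[8] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information without service preemption," arXiv:2104.08050, 2021.

[9] R. Devassy, G. Durisi, G. C. Ferrante, O. Simeone, and E. Uysal, "Reliable transmission of short packets through queues and noisy channels under latency and peak-age violation guarantees," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 4, 2019.

[10] R. Wang, Y. Gu, H. Chen, Y. Li, and B. Vucetic, "On the age of information of short-packet communications with packet management," in *Proc. IEEE GLOBECOM*, 2019.

[11] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[12] Z. Tang, N. Yang, X. Zhou, and J. Lee, "Average age of information penalty of short-packet communications with packet management," arXiv:2210.15672, 2022.

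[13] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, 1964.

[14] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, vol. 62, 1994.

[15] P. A. Diamond and J. E. Stiglitz, "Increases in risk and in risk aversion," *J. Econ. Theory*, vol. 8, 1974.

[16] R. E. Kihlstrom, D. Romer, and S. Williams, "Risk aversion with random initial wealth," *Econometrica*, vol. 49, 1981.

[17] D. C. Nachman, "Preservation of 'more risk averse' under expectations," *J. Econ. Theory*, vol. 28, 1982.

[18] J. W. Pratt, "Aversion to one risk in the presence of others," *J. Risk Uncertainty*, vol. 1, 1988.
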